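\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\trr}{\widetilde{\mathbf{r}}}
\newcommand{\tpi}{\widetilde{\pi}}

\title{A Short Proof that Socially Fair Objectives are Nash Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how to rank the policies of an episodic Markov decision process when $n$ agents have different rewards. Mandal and Gan showed that Pareto optimality, independence of irrelevant alternatives, anonymity and continuity force the ranking given by Nash social welfare. We give a short proof of this theorem. Given two policies, we write down one reward table with four rows, and eight applications of the axioms decide the comparison, whatever the number of agents. The proof needs no auxiliary order, no representation theorem and no induction. Continuity is used only to compare two policies that both have zero Nash welfare. We also show that three actions are enough for the theorem and that two are not.
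\end{abstract}

\section{Introduction}

A policy that allocates vaccines or schedules medical care affects many people, and they need not agree on its value. Before any learning can take place, the designer must therefore combine several value functions into one objective. Mandal and Gan~\cite{MG22} approached this choice through axioms. Their main characterization theorem states that four axioms single out the \emph{Nash social welfare}, the product of the agents' values, up to an increasing transformation.

Their proof has several layers. It extracts an order on positive vectors from the objective, and represents that order by a real function using continuity. It then verifies two properties of the function and appeals to a theorem of Osborne~\cite{Osb76}, which is where the product first appears. Can the product be read directly from the axioms?

We show that it can. Positive numbers $t_1,\dots,t_n$ with product one are the ratios of consecutive terms in a cyclic sequence, namely their own partial products. So comparing two policies of equal positive Nash welfare amounts to comparing a vector with its rotation. A rotation consists of two reversals, and anonymity makes each reversal a tie.

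\subsection{Contributions}

\begin{itemize}
\item We prove the characterization from one explicit reward table (Theorem~\ref{thm:main}). Only the weak form of Pareto optimality is used. The proof also covers policies that give some agent value zero, which the argument of~\cite{MG22} does not treat.
\item We settle two points in the wording of the original statement: whether the transformation may depend on the rewards, and what happens when rewards may vanish (Proposition~\ref{prop:readings}).
\item We lower the required number of actions from four to three, which is best possible (Proposition~\ref{prop:actions}).
\end{itemize}

\subsection{Related Work}

\textbf{Characterizations of Nash Welfare}. The axioms and the proof in~\cite{MG22} adapt those of Kaneko and Nakamura~\cite{KN79}. See Moulin~\cite{Mou88} for the corresponding theory of orders on utility vectors. Celine, Suksompong and Teh~\cite{CST26} recently obtained the product from different axioms in fair division. They connect two vectors of equal product by $n-1$ transfers between pairs of agents. They handle a vector with zeros by dominating it with a positive one, as we also do.

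\textbf{Characterizations of Utilitarianism}. Logarithms turn products into sums, and this gives the shortest earlier routes to the theorem that we know. D'Aspremont and Gevers~\cite[Theorem 3]{dAG77} first construct an order on utility vectors and show, one transposition at a time, that permuted vectors are tied. They then follow Milnor~\cite{Mil54}, repeatedly sorting two vectors and subtracting their coordinatewise minimum. Their proof remains in use~\cite{CR26}. It needs no continuity, so the redundancy of that axiom for positive values is not our discovery. Once an order on vectors is available, one can instead average permuted copies of a comparison by an induction, as Goodman and Lederman~\cite[Appendix A.2]{GL24} do. Both routes build an order and then combine a number of comparisons that grows with $n$. Our proof has neither stage (Table~\ref{tab:compare}).

\textbf{Symmetry Arguments}. It is a standard observation in social choice that a symmetry exchanging two alternatives forces a tie. It is also classical that a rotation is a product of two reflections. Doi and Okamoto~\cite[Theorem 2]{DO26} use the same two reversals as we do, on particular vectors, to prove an impossibility theorem for utilities of both signs. What we add is the use of partial products, which reduces every comparison to a single rotation.

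\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Route & Intermediate objects & Source of the product\\
\midrule
\cite{KN79,MG22} & order on vectors, representing function & Osborne's theorem\\
Logarithms and \cite{Mil54,dAG77} & order on vectors & repeated sorting and subtraction\\
Logarithms and averaging~\cite{GL24} & order on vectors & induction over permuted copies\\
This paper & one reward table & two reversals of a row\\
\bottomrule
\end{tabular}
\caption{Routes to the characterization of Nash social welfare.}\label{tab:compare}
\end{table}

\section{Preliminaries}

Fix an episodic MDP with $S$ states, $A$ actions and horizon $H$. Its transition function and initial distribution are arbitrary. A policy $\pi$ specifies a distribution over actions for each state and time step. We write $\pi^a$ for the policy that always plays action $a$.

There are $n\ge2$ agents. A \emph{profile} $\rr=\{r_i\}_{i\in[n]}$ assigns agent $i$ a reward $r_i(s,a)\in D$ for each state and action. The model in~\cite{MG22} has $D=[0,1]$, while the proof there works with strictly positive vectors. We therefore allow either $D=[0,1]$ or $D=(0,1]$. Values and Nash social welfare are defined by
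\[
V^\pi(r_i)=\E_\pi\Big[\sum_{h=1}^H r_i(s_h,a_h)\Big],
\qquad
\NW(\pi;\rr)=\prod_{i=1}^n V^\pi(r_i).
\]
A \emph{fairness measure} is any real-valued function $W(\pi;\rr)$ of a policy and a profile.

The occupancy measure of $\pi$ is $q^\pi_h(s,a)=\Pr_\pi(s_h=s,a_h=a)$, and each value $V^\pi(r_i)$ is linear in $q^\pi$. For a convex combination $q$ of occupancy measures, let $\pi^q$ be the policy that plays $a$ with probability proportional to $q_h(s,a)$, and plays uniformly when these weights all vanish. It is standard that $\pi^q$ has occupancy measure $q$.

\subsection{Axioms}

The four axioms of~\cite{MG22} are as follows.

\begin{axiom}[Pareto Optimality]\label{ax:po}
$W(\pi;\rr)>W(\pi';\rr)$ whenever $V^\pi(r_i)\ge V^{\pi'}(r_i)$ for every $i$, with at least one inequality strict.
\end{axiom}
We only need \emph{weak Pareto optimality}, which makes this demand when all $n$ inequalities are strict.

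\begin{axiom}[Independence of Irrelevant Alternatives with Neutrality]\label{ax:iia}
If $V^{\pi_1}(r_i)/V^{\pi_2}(r_i)=V^{\tpi_1}(\widetilde r_i)/V^{\tpi_2}(\widetilde r_i)$ for every $i$, then
\[
W(\pi_1;\rr)\ge W(\pi_2;\rr)\iff W(\tpi_1;\trr)\ge W(\tpi_2;\trr).
\]
\end{axiom}
This axiom applies when the ratios are defined, that is, when all denominators are positive.

\begin{axiom}[Anonymity]\label{ax:anon}
$W(\pi;\rr)=W(\pi;\rr^\sigma)$ for every permutation $\sigma$ of $[n]$, where $\rr^\sigma=\{r_{\sigma(i)}\}_{i\in[n]}$.
\end{axiom}

\begin{axiom}[Continuity]\label{ax:con}
If $W(\pi_1;\rr)\ge W(\pi_2;\rr)\ge W(\pi_3;\rr)$, then $W(\pi_2;\rr)=W(\pi^q;\rr)$ for some $q=\alpha q^{\pi_1}+(1-\alpha)q^{\pi_3}$ with $\alpha\in[0,1]$.
\end{axiom}

The measure $\NW$ satisfies weak Pareto optimality and Axioms~\ref{ax:iia} and~\ref{ax:anon} by inspection, and Axiom~\ref{ax:con} by the intermediate value theorem. When $D=(0,1]$ it also satisfies Axiom~\ref{ax:po}.

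\section{Axiomatic Analysis}

We now state the characterization.

\begin{theorem}\label{thm:main}
Let $A\ge4$, let $W$ satisfy weak Pareto optimality and Axioms~\ref{ax:iia} and~\ref{ax:anon}, and fix a profile $\rr$.
\begin{enumerate}
\item[(i)] If at least one of the policies $\pi,\pi'$ has positive Nash welfare, then $W(\pi;\rr)-W(\pi';\rr)$ has the same sign (positive, zero or negative) as $\NW(\pi;\rr)-\NW(\pi';\rr)$.
\item[(ii)] If $W$ also satisfies Axiom~\ref{ax:con} and $\NW(\cdot\,;\rr)$ is not identically zero, then there is a strictly increasing $\phi:\R\to\R$ such that $W(\pi;\rr)=\phi(\NW(\pi;\rr))$ for every policy $\pi$.
\end{enumerate}
\end{theorem}

Anonymity enters through the following observation.

\begin{lemma}\label{lem:swap}
Let $W$ satisfy Axioms~\ref{ax:iia} and~\ref{ax:anon}, and let $\sigma$ be a permutation with $\sigma^2=\mathrm{id}$. If $V^{\pi'}(r_i)=V^\pi(r_{\sigma(i)})>0$ for every $i$, then $W(\pi;\rr)=W(\pi';\rr)$.
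\end{lemma}

\begin{proof}
Since $\sigma^2=\mathrm{id}$, passing from $\rr$ to $\rr^\sigma$ exchanges the value vectors of $\pi$ and $\pi'$. Axiom~\ref{ax:iia} and then Axiom~\ref{ax:anon} give
\[
W(\pi;\rr)\ge W(\pi';\rr)\iff W(\pi';\rr^\sigma)\ge W(\pi;\rr^\sigma)\iff W(\pi';\rr)\ge W(\pi;\rr).
\]
One of the two outer inequalities holds, so both do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By symmetry assume $\NW(\pi;\rr)\le\NW(\pi';\rr)$. Then the ratios $t_i=V^\pi(r_i)/V^{\pi'}(r_i)$ are defined and $\prod_i t_i\le1$. Take $\delta\ge0$ with $\prod_i(t_i+\delta)=1$. Thus $\delta=0$ exactly when the two Nash welfares are equal.
\begin{enumerate}
\item \emph{The table.} The partial products $p_i=\prod_{j\le i}(t_j+\delta)$ are positive, and $p_0=p_n=1$. Choose four actions $a,b,c,d$. Let $\trr$ pay the following rewards in every state, multiplied by $\varepsilon=1/\max_i p_i$ so that they lie in $D$. Any other action pays $1$.
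\[
\begin{array}{c|ccccc}
\text{agent} & 1 & 2 & 3 & \cdots & n\\ \hline
a & t_1p_0 & t_2p_1 & t_3p_2 & \cdots & t_np_{n-1}\\
b & p_1 & p_2 & p_3 & \cdots & p_n\\
c & p_n & p_{n-1} & p_{n-2} & \cdots & p_1\\
d & p_0 & p_1 & p_2 & \cdots & p_{n-1}
\end{array}
\]
The value vectors of $\pi^a,\pi^b,\pi^c,\pi^d$ are these rows multiplied by $\varepsilon H$.

\item \emph{Two reversals.} Reversing row $b$ gives row $c$. Since $p_n=p_0$, reversing the last $n-1$ entries of row $c$ gives row $d$. By Lemma~\ref{lem:swap},
\[
W(\pi^b;\trr)=W(\pi^c;\trr)=W(\pi^d;\trr).
\]

\item \emph{Back to $\rr$.} If $\delta=0$, the ratios of row $b$ to row $d$ are the $t_i$. Axiom~\ref{ax:iia}, applied in both orders, gives $W(\pi;\rr)=W(\pi';\rr)$.

If $\delta>0$, then $t_ip_{i-1}<p_i$ for every $i$, so weak Pareto optimality gives $W(\pi^a;\trr)<W(\pi^b;\trr)=W(\pi^d;\trr)$. The ratios of row $a$ to row $d$ are the $t_i$, so Axiom~\ref{ax:iia} gives $W(\pi;\rr)<W(\pi';\rr)$.\qedhere
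\end{enumerate}
\end{proof}

Part (i) already contains the conclusion reached by the proof in~\cite{MG22}, that $W$ and $\NW$ order policies with positive values in the same way. Part (ii) adds the ties at zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We omit $\rr$ from the notation. Suppose that $\NW(\pi)=\NW(\pi')=0$ and $W(\pi)>W(\pi')$. Take $\pi^+$ with $\NW(\pi^+)>0$, so that $W(\pi^+)>W(\pi)$ by (i). Axiom~\ref{ax:con} gives $W(\pi^q)=W(\pi)$ for some $q=\alpha q^{\pi^+}+(1-\alpha)q^{\pi'}$. If $\alpha>0$, then $\NW(\pi^q)>0$, which contradicts (i). If $\alpha=0$, then Axiom~\ref{ax:con} for the triple $\pi',\pi',\pi'$ gives $W(\pi^q)=W(\pi')<W(\pi)$, again a contradiction.

Hence the conclusion of (i) holds for all pairs, and $W=\phi\circ\NW$ for a strictly increasing $\phi$ on the range of $\NW$. This range is a compact interval, because $\NW$ is continuous on the set of policies, a product of simplices. Extend $\phi$ to $\R$ with slope one on both sides.
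\end{proof}

\paragraph{The Original Statement.} For $D=(0,1]$, Theorem~\ref{thm:main}(ii) applies to every profile. Here $\phi$ may depend on $\rr$, as it does in the proof in~\cite{MG22}. The statement printed there could also be read as asking for one $\phi$ for all profiles, zero rewards included. The next proposition settles this reading on both domains.

\begin{proposition}\label{prop:readings}
Let $A\ge4$.
\begin{enumerate}
\item[(a)] If $D=[0,1]$, no fairness measure satisfies Axioms~\ref{ax:po}--\ref{ax:con}.
\item[(b)] If $D=(0,1]$, some measure satisfies Axioms~\ref{ax:po}--\ref{ax:con} but admits no $\phi$ common to all profiles.
\item[(c)] If $D=(0,1]$, and $W$ satisfies Axioms~\ref{ax:po}--\ref{ax:anon} and depends only on the value vector, then one strictly increasing $\phi$ on $(0,H^n]$ serves all profiles.
\end{enumerate}
\end{proposition}

By (a), the printed statement is true word for word on $[0,1]$, but only vacuously. Weak Pareto optimality is what gives Theorem~\ref{thm:main} content on that domain. By (b), the dependence on $\rr$ cannot be removed for positive rewards. Finally, we determine how many actions are needed.

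\begin{proposition}\label{prop:actions}
Theorem~\ref{thm:main} remains true for $A=3$. For $A=2$, $S=1$ and $D=(0,1]$, it fails even under Axioms~\ref{ax:po}--\ref{ax:con}.
\end{proposition}

Both propositions are proved in the appendix. Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Discussion and Future Work}

\paragraph{Other Models.} The proof of Theorem~\ref{thm:main}(i) uses the MDP only to realize four prescribed value vectors, up to a common positive factor. It therefore applies unchanged to discounted and average rewards, and to policies that depend on the history.

\paragraph{Conclusion.} We derived the characterization of Nash social welfare from one table of partial products. The regret bounds of~\cite{MG22} are independent of the characterization, and we have not revisited them. Our example with two actions has a single state. With more states, two actions can generate a richer set of value vectors, and it would be interesting to determine exactly which such MDPs admit the characterization.

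\begin{thebibliography}{dAG77}

\bibitem[CR26]{CR26}
P.~Caradonna and Z.~Raines. Interpersonally comparable utility. arXiv:2608.25043, 2026.

\bibitem[CST26]{CST26}
K.~F. Celine, W.~Suksompong and N.~Teh. Characterizing maximum Nash welfare: envy-freeness and proportionality. arXiv:2610.36712, 2026.

\bibitem[dAG77]{dAG77}
C.~d'Aspremont and L.~Gevers. Equity and the informational basis of collective choice. \emph{Review of Economic Studies}, 44:199--209, 1977.

\bibitem[DO26]{DO26}
R.~Doi and N.~Okamoto. On extensive measurement in social choice. arXiv:2612.27903, 2026.

\bibitem[GL24]{GL24}
J.~Goodman and H.~Lederman. Maximal social welfare relations on infinite populations satisfying permutation invariance. arXiv:2408.05851, 2024.

\bibitem[KN79]{KN79}
M.~Kaneko and K.~Nakamura. The Nash social welfare function. \emph{Econometrica}, 47:423--435, 1979.

\bibitem[MG22]{MG22}
D.~Mandal and J.~Gan. Socially fair reinforcement learning. arXiv:2208.12584, 2022.

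\bibitem[Mil54]{Mil54}
J.~Milnor. Games against nature. In R.~M. Thrall, C.~H. Coombs and R.~L. Davis, editors, \emph{Decision Processes}. Wiley, 1954.

\bibitem[Mou88]{Mou88}
H.~Moulin. \emph{Axioms of Cooperative Decision Making}. Cambridge University Press, 1988.

\bibitem[Osb76]{Osb76}
D.~K. Osborne. Irrelevant alternatives and social welfare. \emph{Econometrica}, 44:1001--1015, 1976.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:readings}}

\textbf{(a)} Suppose $W$ satisfies all four axioms. In every state, let action $a$ pay $(1,\dots,1)$, let $b$ pay $(0,1,\dots,1)$, and let $c$ and all other actions pay zero. Then $\NW(\pi^a;\rr)>0$ and $\NW(\pi^b;\rr)=\NW(\pi^c;\rr)=0$. Theorem~\ref{thm:main}(ii) gives $W(\pi^b;\rr)=W(\pi^c;\rr)$, which contradicts Axiom~\ref{ax:po}.

\textbf{(b)} Take $W(\pi;\rr)=\NW(\pi;\rr)+\sum_{i,s,a}r_i(s,a)$. The added term is symmetric in the agents and does not depend on the policy, so $W$ inherits all four axioms from $\NW$. Changing one reward of an action $b\ne a$ changes $W(\pi^a;\rr)$ and leaves $\NW(\pi^a;\rr)$ fixed.

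\textbf{(c)} Any two value vectors $x,y\in(0,H]^n$ occur in a common profile: let one action pay $x/H$ and the others pay $y/H$ in every state. By Theorem~\ref{thm:main}(i), $W$ compares $x$ and $y$ as their products do. Hence $W$ is a strictly increasing function of the product.\qed

\section{Proof of Proposition~\ref{prop:actions}}

\paragraph{Three Actions.} Split the table into two profiles. The first assigns rows $b,c,d$ to the three actions, and Step 2 shows that rows $b$ and $d$ are tied. The second assigns rows $a,b,d$. By Axiom~\ref{ax:iia}, applied in both orders, rows $b$ and $d$ are tied there too. Step 3 now applies to the second profile. The proof of (ii) is unchanged.

\paragraph{Two Actions.} Let $u,v\in(0,1]^n$ be the reward vectors of the two actions at the single state. Call two vectors \emph{comparable} if one is at least the other in every coordinate. Define
\[
W(\pi;\rr)=\begin{cases}\phantom{-}\NW(\pi;\rr)&\text{if $u$ and $v$ are comparable,}\\ -\NW(\pi;\rr)&\text{otherwise.}\end{cases}
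\]
Axiom~\ref{ax:anon} is immediate, and Axiom~\ref{ax:con} follows from the intermediate value theorem.

Every value vector lies on the segment from $Hu$ to $Hv$. So two distinct value vectors are comparable exactly when $u$ and $v$ are, and this gives Axiom~\ref{ax:po}. The ratios of two value vectors determine whether they are equal, whether they are comparable, and how their products compare. The ratios therefore determine the comparison made by $W$, and this gives Axiom~\ref{ax:iia}.

Now take $u=(1,\frac12,\dots,\frac12)$ and $v=(\frac14,1,\frac12,\dots,\frac12)$. These vectors are not comparable, and the product of $u$ is twice that of $v$. Thus $W$ and $\NW$ rank the two constant policies in opposite orders.\qed

\end{document}
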